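# Exact Conditions on Finite-Dimensional Errors in the Proximal Point and Hybrid Halpern Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for inexact proximal point algorithms usually restrict the norms of the errors and take no account of cancellation. We ask which sequences of error vectors preserve convergence for every maximal monotone operator with a zero and every sequence of step sizes bounded away from zero. We answer this for errors lying in a finite-dimensional subspace of a Hilbert space of dimension at least three. Rockafellar's algorithm always converges weakly to a zero if and only if the partial sums of the errors are the sum of a sequence of bounded variation and a square-summable sequence. Sufficiency holds without any restriction on dimension. For convex minimization in a Euclidean space of finite dimension at least two, the exact condition is strictly weaker: the partial sums must have finite 2-variation. Under the same dimension assumptions, local forms of these conditions characterize the strong convergence of the hybrid Halpern type proximal point algorithm, when convergence is required for every constant projection parameter in $[0,1]$.

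**Keywords:** Proximal Point Algorithm, Halpern Iteration, Nonsummable Errors, Maximal Monotone Operator, 2-Variation

## 1. Introduction

Let $M$ be a maximal monotone operator on a real Hilbert space $\mathcal H$, and suppose that its zero set $S$ is nonempty. Given step sizes $\lambda_k>0$, write $J_k=(I+\lambda_kM)^{-1}$. Our subject is the effect of errors on iterative methods for the inclusion
$$0\in M(x).\tag{1}$$

In 1976, Rockafellar [1] proved that the iteration
$$x^{k+1}=J_k(x^k+e^k)\tag{2}$$
converges weakly to a solution whenever $\inf_k\lambda_k>0$ and $\sum_k\|e^k\|<\infty$. Güler [2] showed that strong convergence can fail. Relaxation was studied by Eckstein and Bertsekas [3], and projections onto separating half-spaces by Solodov and Svaiter [4] and Zhang [5].

An anchor $u$ with weights $\alpha_k\to0$, $\sum_k\alpha_k=\infty$, restores strong convergence; see Xu [6] and Yao and Noor [7]. Boikanyo and Moroşanu [8] admitted errors with $\|e^k\|/\alpha_k\to0$ in such a scheme. Liu and Zhang [9] combined anchoring with the half-space projection:
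$$\begin{cases}y^k=J_k(x^k+e^k),\\ x^{k+1}=\alpha_ku+\gamma_kx^k+\beta_kP_{C_k}\big(x^k-\rho_k(x^k-y^k)\big),\end{cases}\tag{3}$$
where $C_k=\{z:\langle x^k+e^k-y^k,z-y^k\rangle\le0\}$. They obtained strong convergence to $P_S(u)$, again for summable errors. Recently, Yang et al. [10] allowed certain nonsummable tolerances in a preconditioned Halpern scheme, and Le, Mordukhovich and Théra [11] used regularization to obtain approximate solutions under nonsummable errors.

These hypotheses concern only the numbers $\|e^k\|$. Cancellation is better understood in stochastic approximation. There the Kushner–Clark condition [12] asks for the accumulated errors to be small on bounded time windows, and it is necessary and sufficient for suitable equations with a unique stable root [13]. In continuous time, Cépa [15] treated monotone inclusions driven by arbitrary continuous paths when the domain has interior points. For general inclusions (1), however, small accumulated errors are not enough. We shall see that their oscillation can be converted into motion along $S$.

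In this paper we determine how much oscillation is allowed. For (2), put $s^k=e^0+\dots+e^{k-1}$, and require convergence for all initial points and all step sizes bounded away from zero.

* Suppose that $\dim\mathcal H\ge3$ and the errors span a finite-dimensional subspace. Weak convergence to a zero holds for every $M$ with $S\neq\emptyset$ if and only if
$$e^k=b^k+r^{k+1}-r^k,\qquad \sum_k\|b^k\|<\infty,\qquad\sum_k\|r^k\|^2<\infty\tag{4}$$
for some sequences $\{b^k\}$ and $\{r^k\}$.
* Suppose that $2\le\dim\mathcal H<\infty$. Convergence to a minimizer holds for every proper lower semicontinuous convex function attaining its minimum if and only if
$$\sup_{k_0<\dots<k_N}\ \sum_{i<N}\|s^{k_{i+1}}-s^{k_i}\|^2<\infty.\tag{5}$$

Theorems 3.1 and 3.2 also give the exact conditions for (3) with constant $\rho_k$. The counterexamples that prove necessity use $\rho_k=1$ and step sizes chosen according to the errors. We do not assert necessity for a step sequence prescribed in advance.

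Several of our tools are known. Absorbing a telescoping error into the iterate is a standard device of stochastic approximation [14], and the sufficiency of (4) is an application of it. We measure (4) by the Rudin–Osher–Fatemi functional [16] and use its familiar dual form [17]. The use of an interior point to control reflections, as in [15], motivates the first step of Lemma 2.3. The main new ingredients are that lemma, which estimates perturbed projections onto nested convex sets visited in any order, and the construction in Theorem 3.2. Unperturbed descent through nested convex sets was studied by Manselli and Pucci [18].

## 2. Preliminaries

We use the following facts from [19].

(i) If $G$ is nonempty, closed and convex, then $P_G$ is nonexpansive and $\langle x-P_Gx,z-P_Gx\rangle\le0$ for $z\in G$.

(ii) If $v^k\in M(y^k)$, $v^k\to0$ and $y^k\rightharpoonup y$, then $y\in S$.

(iii) If $\|x^k-z\|$ converges for every $z\in S$ and all weak cluster points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$.

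(iv) Every monotone operator has a maximal monotone extension. The sum of a bounded skew linear map and a subdifferential is maximal monotone.

Here and below, a subdifferential is that of a proper lower semicontinuous convex function.

Let $\{s^k\}\subset\mathcal H$, let $I$ be a finite or infinite interval of nonnegative integers, and let $R>0$. Define
$$\operatorname{osc}(I)=\sup_{j,k\in I}\|s^j-s^k\|,\qquad V(I)^2=\sup_{k_0<\dots<k_N\text{ in }I}\ \sum_{i<N}\|s^{k_{i+1}}-s^{k_i}\|^2,$$
$$K_R(I)=\inf_{\{B^k\}}\Big\{R\sum_{k,k+1\in I}\|B^{k+1}-B^k\|+\sum_{k\in I}\|s^k-B^k\|^2\Big\}.$$
We write $V(s;I)$ and $K_R(s;I)$ when the sequence needs to be named. The 2-variation $V$ is a seminorm in $s$, and $V^2$ is superadditive over intervals sharing at most endpoints. The quantity $K_R$ is superadditive over disjoint intervals.

**Lemma 2.1.**

(1) In the definition of $K_R(I)$, the points $B^k$ may be restricted to the closed convex hull of $\{s^k:k\in I\}$. For adjacent disjoint intervals $I,I'$,
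$$K_R(I\cup I')\le K_R(I)+K_R(I')+R\operatorname{osc}(I\cup I').$$

(2) If $s$ is real-valued, then $K_R(I)$ is the supremum of $K_R$ over the finite subintervals of $I$.

(3) If $s$ is real-valued and $I=[m,m']$, then
$$K_R(I)=\max\Big\{2\sum_{k=m}^{m'-1}w_k(s^{k+1}-s^k)-\sum_{k=m}^{m'}(w_k-w_{k-1})^2\Big\},$$
where $|w_k|\le R/2$ and $w_{m-1}=w_{m'}=0$. Some maximizer satisfies $\sum(w_k-w_{k-1})^2\le K_R(I)$.

*Proof.* (1) Projecting $B^k$ onto the convex hull increases neither sum. Concatenating two such sequences adds one jump, of length at most $\operatorname{osc}(I\cup I')$.

(2) If the supremum is finite, the minimizers on increasing finite intervals are pointwise bounded. Take a diagonal subsequence and apply Fatou's lemma.

(3) Put $p_k=w_{k-1}-w_k$. For any $B$, summation by parts turns the expression in braces into
$$\sum_k\big(2p_k(s^k-B^k)-p_k^2\big)+2\sum_kw_k(B^{k+1}-B^k),$$
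which is at most the functional defining $K_R(I)$. At a minimizer $B$, the optimality conditions supply $w_k\in\frac R2\partial|\cdot|(B^{k+1}-B^k)$ with $p_k=s^k-B^k$. This choice gives equality and the last assertion. ◇

The next lemma replaces an arbitrary weight by a rotation that never reverses direction.

**Lemma 2.2.** Let $\{w_k\}\subset[-\frac12,\frac12]$ and $\{z_k\}\subset\mathbb C$ be finite sequences. There are real numbers $\varphi_k$ such that
$$0\le\varphi_k-\varphi_{k-1}\le6|w_k-w_{k-1}|,\qquad\Big|\sum_kz_k\mathrm e^{\mathrm i\varphi_k}\Big|\ge\frac12\Big|\sum_kz_kw_k\Big|.$$

*Proof.* Choose $\Psi_k$ with $\Psi_k-\Psi_{k-1}=3|w_k-w_{k-1}|$, and put
$$a_k=\arcsin(w_k\cos\Psi_k),\qquad b_k=\arcsin(-w_k\sin\Psi_k).$$
The increments of $a$ and $b$ have absolute value at most
$$\tfrac2{\sqrt3}\big(1+\tfrac32\big)|w_k-w_{k-1}|\le3|w_k-w_{k-1}|.$$
Hence the four sequences $\Psi\pm a$ and $\Psi\pm b$ satisfy the first requirement. The identity $w_k=\mathrm e^{\mathrm i\Psi_k}(\sin a_k+\mathrm i\sin b_k)$ expresses $w$ as a combination of their four exponentials, with coefficients of modulus $\frac12$. One of the four therefore satisfies the second requirement. ◇

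**Lemma 2.3.** Let $G_0,\dots,G_{N-1}$ be closed convex subsets of a finite-dimensional Euclidean space $X$. Suppose that all contain $0$ and that any two are comparable by inclusion. Given $\ell^0,g^k\in X$, put
$$\ell^{k+1}=P_{G_k}(\ell^k+g^k),\qquad D^k=\ell^k+g^k-\ell^{k+1}.$$
Let $V$ be the 2-variation on $[0,N]$ of the partial sums $\sum_{i<k}g^i$. Then
$$\max_k\|\ell^k\|\le\|\ell^0\|+AV,\qquad \mathcal E:=\sum_k\big(\langle D^k,\ell^{k+1}\rangle+\|D^k\|^2\big)\le A(\|\ell^0\|^2+V^2),$$
where $A$ depends only on $\dim X$.

*Proof.* By (i), $\langle D^k,\ell^{k+1}\rangle\ge0$. We argue by induction on the dimension, the case of dimension zero being trivial. Let $A\ge1$ be a constant valid in dimension $\dim X-1$.

*Step 1.* Suppose that $L>0$, $L\ge8AV$, and $\|\ell^k\|\ge2L$ for $1\le k\le N$. We claim that
$$\max_k\|\ell^k\|\le\|\ell^0\|+3L,\qquad\mathcal E\le4\|\ell^0\|^2+5L^2.\tag{6}$$

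The smallest $G_k$ contains $2La$ for some unit vector $a$. Thus every set $F_k=G_k-La$ contains $\pm La$. Run the projection process in $a^\perp$, starting from $m^0=0$, with the sets $\frac14(F_k\cap a^\perp)$ and the increments $P_{a^\perp}g^k$. Denote its iterates by $m^k$ and its corrections by $\bar D^k$, and put $\pi_k=\langle\bar D^k,m^{k+1}\rangle\ge0$. By induction,
$$\|m^k\|\le AV,\qquad\sum_k(\pi_k+\|\bar D^k\|^2)\le AV^2.$$

By (i), $\langle\bar D^k,x\rangle\le4\pi_k$ on $F_k\cap a^\perp$. Let $x,x'\in F_k$ satisfy $\langle x,a\rangle>0>\langle x',a\rangle$. Applying this inequality at the point where $[x,x']$ meets $a^\perp$ gives
$$\frac{\langle\bar D^k,x'\rangle-4\pi_k}{-\langle x',a\rangle}\le\frac{4\pi_k-\langle\bar D^k,x\rangle}{\langle x,a\rangle}.$$
Choose $\tau_k$ between the supremum of the left side and the infimum of the right side. Then $\hat D^k=\bar D^k+\tau_ka$ satisfies
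$$\langle\hat D^k,x\rangle\le4\pi_k\quad(x\in F_k),\qquad|\tau_k|L\le4\pi_k.$$
In particular, $\sum|\tau_k|\le V$ and $\sum\|\hat D^k\|^2\le(A+1)V^2$.

Set $t_k=\sum_{i<k}(\langle g^i,a\rangle-\tau_i)$ and $\hat m^k=m^k+t_ka$. Since $|t_k|\le2V\le L/4$, we have
$$\hat m^{k+1}=\hat m^k+g^k-\hat D^k\in\tfrac12F_k,\qquad\langle\hat D^k,\hat m^{k+1}\rangle=\pi_k+\tau_kt_{k+1}\ge0.$$
Put $w^k=\ell^k-La-\hat m^k$ and $h_k=\langle D^k,\ell^{k+1}-La\rangle$. By (i), $h_k$ is the maximum of $\langle D^k,\cdot\rangle$ on $F_k$. Consequently,
$$h_k\ge0,\qquad\langle D^k,\ell^{k+1}\rangle\le2h_k,\qquad\langle D^k,w^{k+1}\rangle\ge\tfrac12h_k.$$
We also have $\langle\hat D^k,w^{k+1}\rangle\le4\pi_k$. Squaring $w^k=w^{k+1}+D^k-\hat D^k$ and summing, we obtain
$$\|w^n\|^2+\sum_{k<n}\big(h_k+\|D^k-\hat D^k\|^2\big)\le(\|\ell^0\|+L)^2+8AV^2.$$
Hence $\|\ell^n\|\le\|\ell^0\|+2L+(\sqrt{8A}+A+2)V$ and $\mathcal E\le2(\|\ell^0\|+L)^2+20AV^2$. These imply (6).

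*Step 2.* We now drop the assumptions of Step 1. If $V=0$, the norms $\|\ell^k\|$ are nonincreasing. Otherwise put $L=8AV$. Given $n$, let $m\le n$ be the last index with $\|\ell^m\|<2L$, or $m=0$ if there is none. Step 1 on $[m,n]$ gives
$$\|\ell^n\|\le\|\ell^0\|+40AV.\tag{7}$$

*Step 3.* Put $n_0=0$ and $r_i=\|\ell^{n_i}\|$. Let $n_{i+1}$ be the first $k>n_i$ for which
$$\|\ell^k\|\le r_i/2\qquad\text{or}\qquad V([n_i,k])\ge r_i/(32A),$$
and let $n_{i+1}=N$ if there is none. Write $V_i=V([n_i,n_{i+1}])$, so that $\sum V_i^2\le V^2$.

By (6) with $L=r_i/4$, the steps within $[n_i,n_{i+1}-1]$, if there are any, contribute at most $5r_i^2$ to $\mathcal E$. By (7), the step $k=n_{i+1}-1$ contributes
$$\langle D^k,\ell^k+g^k\rangle\le\|\ell^k+g^k\|^2\le(r_i+41AV_i)^2.$$
If $n_{i+1}<N$, then either $r_{i+1}\le r_i/2$, or (7) gives $r_{i+1}\le72AV_i$. Thus $r_{i+1}^2\le r_i^2/4+(72A)^2V_i^2$. Summation bounds $\sum_{n_i<N}r_i^2$, and hence $\mathcal E$, by $\|\ell^0\|^2+V^2$ times a constant depending only on $A$. ◇

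## 3. Algorithm and Convergence

Fix sequences $\alpha_k\ge0$ and $\beta_k\ge\beta_*>0$ with $\gamma_k=1-\alpha_k-\beta_k\ge0$. We assume one of the following:

**(A0)** $\alpha_k=0$ for all $k$;

**(A1)** $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

**Algorithm 3.1.** Let $u\in\mathcal H$, $\rho\in[0,1]$ and $\inf_k\lambda_k>0$.

*Step 1.* Take $x^0\in\mathcal H$ and put $k=0$.

*Step 2.* Put $y^k=J_k(x^k+e^k)$ and $d^k=x^k+e^k-y^k$.

*Step 3.* With $C_k=\{z:\langle d^k,z-y^k\rangle\le0\}$, put $t^k=P_{C_k}(x^k-\rho(x^k-y^k))$.

*Step 4.* Put $x^{k+1}=\alpha_ku+\gamma_kx^k+\beta_kt^k$, increase $k$ by one, and return to Step 2.

We call $\{e^k\}$ *admissible* for a class of operators if the following holds for every $M$ in the class with $S\ne\emptyset$, and for all $u,x^0,\rho,\{\lambda_k\}$ as above:

* under (A0), $\{x^k\}$ converges weakly to a point of $S$;
* under (A1), $\{x^k\}$ converges strongly to $P_S(u)$.

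Define the accumulated errors and the time windows by
$$s^k=\sum_{i<k}\beta_ie^i,\qquad W_n=\Big\{k\ge n:\sum_{i=n}^{k-1}\alpha_i\le1\Big\}.$$
Our conditions for monotone inclusions and for convex minimization are, respectively,

**(M)** $\ \operatorname{osc}(W_n)\to0\ $ and $\ \lim_{R\downarrow0}\limsup_{n\to\infty}K_R(W_n)=0$;

**(C)** $\ V(W_n)\to0$.

**Remark 3.1.**

(1) Under (A1), Algorithm 3.1 is the method of [9] with constant $\rho$. If $\rho=1$, then $t^k=y^k$. If also $\alpha_k=0$ and $\beta_k=1$, we recover (2).

(2) Under (A0), $W_n=[n,\infty)$. Then (M), $K_1(W_0)<\infty$ and $K_1(W_n)\to0$ are equivalent, because the tails of a convergent series tend to zero. By superadditivity, (C) is equivalent to $V(W_0)<\infty$.

(3) The first half of (M) is the Kushner–Clark condition. It follows from (C), and also from $K_1(W_n)\to0$, since $\operatorname{osc}\le K_1+2\sqrt{K_1}$. It implies $e^k\to0$, since $n+1\in W_n$.

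(4) The choice $B=s$ shows that $K_1(W_n)\to0$ whenever $\sum\|e^k\|<\infty$ or $\|e^k\|=o(\alpha_k)$.

**Lemma 3.1.** The iterates satisfy
$$x^{k+1}=x^k+\alpha_k(u-x^k)+\rho\beta_ke^k-q^k,$$
where $q^k$ is a nonnegative multiple of $d^k$ and
$$\|d^k\|\le\|q^k\|/\beta_*+\|e^k\|.\tag{8}$$
Moreover, let $z\in S$, let $\ell^{k+1}=\ell^k+\rho\beta_ke^k-D^k$ for some vectors $\ell^k,D^k$, and put
$$w^k=x^k-z-\ell^k,\qquad\Theta_k=\|u-z-\ell^k\|^2-(1-6\alpha_k)\|u-x^k\|^2.$$
Then
$$\begin{aligned}\|w^{k+1}\|^2\le{}&(1-\alpha_k)\|w^k\|^2+\alpha_k\Theta_k-\tfrac14\|q^k\|^2+6\|D^k\|^2+4\|e^k\|^2\\&+2\langle D^k,w^k\rangle-2\langle q^k,y^k-z-\ell^k\rangle.\end{aligned}\tag{9}$$

*Proof.* We omit the index $k$. If $d=0$, take $q=0$. Otherwise put $m=\langle d,x-y\rangle/\|d\|$. The formula for projection onto a half-space gives the recursion with
$$q=\beta Q\,d/\|d\|,\qquad Q=\rho\|d\|+(1-\rho)\max(m,0).$$
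Since $x-y=d-e$, we have $0\le\|d\|\le m+\|e\|$. Hence $\|d\|\le Q+\|e\|$ and $Q\le m+\|e\|$. The first inequality gives (8), and the second gives
$$\langle q,x-y\rangle\ge\|q\|^2-\|q\|\|e\|.$$
Now square $w^{k+1}=w+\alpha(u-x)+D-q$, and use
$$\begin{gathered}\|\alpha(u-x)+D-q\|^2\le\tfrac32\|q\|^2+6\alpha^2\|u-x\|^2+6\|D\|^2,\\2\langle u-x,w\rangle=\|u-z-\ell\|^2-\|w\|^2-\|u-x\|^2,\end{gathered}$$
together with $2\|q\|\|e\|\le\frac14\|q\|^2+4\|e\|^2$. ◇

**Theorem 3.1 (sufficiency).** Assume (A0) or (A1).

(1) If $K_1(W_n)\to0$, then $\{e^k\}$ is admissible for maximal monotone operators.

(2) If the errors span a finite-dimensional subspace and (M) holds, then $\{e^k\}$ is admissible for maximal monotone operators.

(3) If $\dim\mathcal H<\infty$ and (C) holds, then $\{e^k\}$ is admissible for subdifferentials.

*Proof.* *Step 1: an estimate on each window.* Fix $\varepsilon>0$ and $z\in S$. For all large $n$, we choose $\ell^k$ on $W_n$ so that, whenever $k,k+1\in W_n$,
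$$\|w^{k+1}\|^2\le(1-\alpha_k)\|w^k\|^2+\alpha_k\Theta_k-\tfrac18\|q^k\|^2+2\langle b^k,w^k\rangle+a_k,\tag{10}$$
where $a_k\ge0$ and
$$\sum a_k\le C\varepsilon,\qquad\sum\|b^k\|\le L,\qquad\sup_{k\in W_n}\Big(\|\ell^k\|+\Big\|\sum_{i=n}^{k-1}b^i\Big\|\Big)\to0\quad(n\to\infty).\tag{11}$$
Unmarked sums run over the steps within $W_n$. The constant $C$ depends only on $\beta_*$, and $L$ is independent of $n$.

In cases (1) and (2), choose $R$ with $\limsup_nK_R(W_n)<\varepsilon$, taking $R=1$ in case (1). Choose $B$ as in Lemma 2.1(1), with the value of the functional below $\varepsilon$, and put
$$\ell^k=\rho(s^k-B^k),\qquad b^k=D^k=\rho(B^{k+1}-B^k),\qquad L=\varepsilon/R.$$
These vectors do not depend on $z$. Monotonicity gives $\langle q^k,y^k-z\rangle\ge0$, so the last term of (9) is at most $\frac18\|q^k\|^2+8\|\ell^k\|^2$. Thus (10) holds with $a_k=6\|b^k\|^2+4\|e^k\|^2+8\|\ell^k\|^2$. Furthermore,
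$$\sum\|B^{k+1}-B^k\|^2\le L\operatorname{osc}(W_n),\qquad\beta_*^2\sum\|e^k\|^2\le2L\operatorname{osc}(W_n)+8\varepsilon,$$
and the supremum in (11) is at most $2\operatorname{osc}(W_n)$. This proves (11).

In case (3), write $M=\partial f$. The sets $G_k=\{x:f(z+x)\le f(y^k)\}$ satisfy the assumptions of Lemma 2.3. Put $\ell^n=0$ and $\ell^{k+1}=P_{G_k}(\ell^k+\rho\beta_ke^k)$. The lemma gives
$$\sup_k\|\ell^k\|\le AV(W_n),\qquad\sum\|D^k\|^2\le AV(W_n)^2.$$
The subgradient inequality and (i) yield
$$\langle q^k,y^k-z-\ell^{k+1}\rangle\ge0\ge\langle D^k,y^k-z-\ell^{k+1}\rangle.$$
The last two terms of (9) are therefore at most
$$2\|D^k\|\|x^k-y^k\|+2(\|D^k\|+\|q^k\|)(\|e^k\|+\|D^k\|).$$
By (8), this is at most $\frac18\|q^k\|^2+C(\|D^k\|^2+\|e^k\|^2)$. Thus (10) and (11) hold with $b^k=0$.

*Step 2: convergence under (A0).* By Remark 3.1(2), case (2) reduces to case (1), so we may take $L=\varepsilon$. Summing (10) shows that $m=\max_{n\le i\le k}\|w^i\|$ satisfies $m^2\le\|w^n\|^2+2\varepsilon m+C\varepsilon$. Hence, for all large $n$,
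$$\sup_{k\ge n}\|x^k-z\|\le\|x^n-z\|+4\varepsilon+\sqrt{C\varepsilon}.$$
As $\varepsilon$ is arbitrary, $\|x^k-z\|$ converges. Also $\sum\|q^k\|^2<\infty$. By (8), $x^k-y^k\to0$ and $M(y^k)\ni d^k/\lambda_k\to0$. Facts (ii) and (iii) finish this case.

*Step 3: boundedness under (A1).* Put $\bar z=P_S(u)$. For large $n$, the last point $n'$ of $W_n$ satisfies $\sum_{i=n}^{n'-1}\alpha_i\ge\frac12$, and $\Theta_k\le(\|u-z\|+1)^2$ on $W_n$. Use (10) with $\varepsilon=1$ and $z=\bar z$. Taking a maximum as in Step 2, we find constants independent of $n$ such that
$$\max_{k\in W_n}\|w^k\|\le\|w^n\|+C_1,\qquad\|w^{n'}\|^2\le\mathrm e^{-1/2}\|w^n\|^2+C_2(1+\|w^n\|).$$
Thus $\|x^{n'}-\bar z\|\le0.9\|x^n-\bar z\|+C_3$. Applying these bounds on consecutive windows shows that $\{x^k\}$ is bounded.

Return to arbitrary fixed $\varepsilon$ and $z$. By (10) and (11), both $\sum\|q^k\|^2$ and the sum of the positive increments of $\|w^k\|^2$ on $W_n$ are bounded independently of $n$. We deduce three facts.

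(a) The total variation of $\|w^k\|^2$ on $W_n$ is bounded independently of $n$.

(b) For each $\delta>0$, the number of steps within $W_n$ with $\|q^k\|>\delta$ is bounded independently of $n$.

(c) Let $\varepsilon'>0$ and $h\perp(S-\bar z)$. There is $\delta>0$ such that every sufficiently large $k$ with $\|q^k\|\le\delta$ satisfies
$$|\langle x^k-\bar z,h\rangle|\le\varepsilon',\qquad\|u-x^k\|^2\ge\|u-\bar z\|^2-\varepsilon'.$$

To see (c), note that along any subsequence with $q^k\to0$, all weak cluster points lie in $S$, by (8) and (ii).

*Step 4: the term containing $b^k$.* From now on, $w^k$ and $\Theta_k$ refer to $z=\bar z$. We claim that
$$\limsup_n\max_{k\in W_n}\Big|\sum_{i=n}^{k-1}\langle b^i,w^i\rangle\Big|\le\varepsilon\sup_k\|x^k-\bar z\|.\tag{12}$$
This is immediate in cases (1) and (3).

In case (2), the vectors $b^i$ lie in the span of the errors. Let $c_i$ be one of their coordinates in a fixed orthonormal basis of this span. By (11),
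$$\mathcal N(h)=\limsup_n\max_{k\in W_n}\Big|\sum_{i=n}^{k-1}c_i\langle h,w^i\rangle\Big|$$
is a continuous seminorm on $\mathcal H$. For $z\in S$,
$$2\langle z-\bar z,w^i\rangle=\|w^i\|^2-\|x^i-z-\ell^i\|^2+\|z-\bar z\|^2.$$
By (a), this sequence is bounded and has bounded variation, uniformly in $n$. The partial sums of $c_i$ tend uniformly to zero, so summation by parts gives $\mathcal N(z-\bar z)=0$.

If $h\perp(S-\bar z)$, split the steps according to (b) and (c). Since $\max|c_i|\to0$, we get $\mathcal N(h)\le L\varepsilon'$ for every $\varepsilon'>0$. Thus $\mathcal N$ vanishes on the closed span of $S-\bar z$ and on its orthogonal complement, so $\mathcal N=0$. Summing over the finitely many coordinates proves (12).

*Step 5: convergence under (A1).* Facts (b) and (c), with $\alpha_k\to0$, give $\sum\alpha_k\max(\Theta_k,0)\to0$ as $n\to\infty$. Iterate (10). The weights $\prod_{j=i+1}^{k-1}(1-\alpha_j)$ are monotone in $i$ and lie in $[0,1]$. Hence (12) and summation by parts yield
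$$\|x^k-\bar z\|^2\le\prod_{i=n}^{k-1}(1-\alpha_i)\,\|x^n-\bar z\|^2+C_4\varepsilon+o(1)$$
uniformly for $k\in W_n$, with $C_4$ independent of $\varepsilon$. For each large $k$, choose $n$ with $\frac12\le\sum_{i=n}^{k-1}\alpha_i\le1$. Then $n\to\infty$ with $k$, and $\Lambda=\limsup_k\|x^k-\bar z\|^2$ satisfies $\Lambda\le\mathrm e^{-1/2}\Lambda+C_4\varepsilon$. Since $\varepsilon$ is arbitrary, $\Lambda=0$. ◇

**Theorem 3.2 (necessity).** Assume (A0) or (A1), and suppose that the errors span a finite-dimensional subspace.

(1) If $\dim\mathcal H\ge2$ and (C) fails, then $\{e^k\}$ is not admissible for subdifferentials, even for those of Lipschitz convex functions.

(2) If $\dim\mathcal H\ge3$ and (M) fails, then $\{e^k\}$ is not admissible for maximal monotone operators.

In both cases there is a counterexample with $\rho=1$ and $\lambda_k\to\infty$.

*Proof.* We confine the points $y^k$ to a thin cone whose axis consists of zeros, and choose the steps so that the errors drive the iterates up the cone. We repeat this with thinner and thinner cones, and join the stages into one operator. Throughout, $\rho=1$.

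*Step 1: reductions.* Let $\bar x^k$ be the iterates for $M=0$ and $\bar x^0=u$:
$$\bar x^{k+1}-u=(1-\alpha_k)(\bar x^k-u)+\beta_ke^k.$$
We may assume that they converge in norm, with limit $u$ under (A1), since otherwise $M=0$ is a counterexample. Summing the recursion then gives $\operatorname{osc}(W_n)\to0$ and $e^k\to0$. In proving (2), we may also assume (C), by (1).

Each of $V^2$ and $K_R$ is at most the sum of the corresponding quantities for the coordinates of $s$ in an orthonormal basis of the span of the errors. The failing condition therefore fails for some $\sigma^k=\langle s^k,a\rangle$ with $\|a\|=1$.

Choose a subspace $X$ containing $a$. Identify it with $\mathbb R\times\mathbb R$ in case (1) and with $\mathbb C\times\mathbb R$ in case (2), so that $a=(1,0)$. An operator $M$ on $X$ extends to $\mathcal H$ as $M\circ P_X$, and the iteration decouples. We may thus project the errors and assume $\mathcal H=X$.

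Take $u=x^0=(0,1)$. Multiplying the errors by $c>0$ corresponds to replacing $M$ by $cM(\cdot/c)$, so we may assume
$$\|\bar x^k-u\|+\|e^k\|\le\tfrac12\qquad\text{for all }k.$$
Let $\zeta_k$ be the first component of $e^k$.

In case (1), put $\tilde\sigma^k=\sigma^k+\zeta_k$. Then $\zeta_{k+1}=\tilde\sigma^{k+1}-\tilde\sigma^k+(1-\beta_k)\zeta_k$. On a finite interval $I$ beginning at $n$, it follows that
$$\beta_*\|\zeta\|_{\ell^2(I)}\le|\zeta_n|+V(\tilde\sigma;I),\qquad V(\sigma;I)\le V(\tilde\sigma;I)+2\|\zeta\|_{\ell^2(I)}.$$
Consequently there is $c_0>0$ such that
$$\begin{aligned}&\limsup_nV(\tilde\sigma;W_n)^2>c_0&&\text{in case (1)},\\&\limsup_nK_R(\sigma;W_n)>c_0\quad\text{for every }R>0&&\text{in case (2)}.\end{aligned}\tag{13}$$
Under (A0), these quantities are infinite by Remark 3.1(2), so $c_0$ can be arbitrarily large.

*Step 2: model operators.* For $\delta>0$, define
$$h_\delta(\xi,\tau)=\frac{|\xi|^2}{2\tau}\quad\text{if }|\xi|\le\delta\tau\text{ and }\tau>0,$$
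with $h_\delta(0,0)=0$ and $h_\delta=+\infty$ elsewhere. This function is lower semicontinuous, convex, positively homogeneous and nonincreasing in $\tau$. For $0<\varepsilon\le1$, consider the maximal monotone operators
$$\mathcal A=\partial h_\delta\ \text{ in case (1)},\qquad\mathcal A(\xi,\tau)=(\mathrm i\xi,0)+\varepsilon\,\partial h_\delta(\xi,\tau)\ \text{ in case (2)}.$$
We generate the iterates with $y^k=(I+\mu_k\mathcal A)^{-1}(x^k+e^k)$, where $\mu_k>0$. The parameters $\delta$ and $\varepsilon$ will be constant during each stage.

Write $x^k=(\xi_k,\tau_k)$, $y^k=(\eta_k,\theta_k)$ and $d^k=(\chi_k,-\nu_k)$. Since $h_\delta$ is nonincreasing in $\tau$, we have $\nu_k\ge0$. Let $p_k$ be the last component of $x^k-\bar x^k$. Then $p_0=0$ and
$$\begin{aligned}p_{k+1}&=(1-\alpha_k)p_k+\beta_k\nu_k,\\\xi_{k+1}&=\gamma_k\xi_k+\beta_k\eta_k=(1-\alpha_k)\xi_k+\beta_k(\zeta_k-\chi_k).\end{aligned}\tag{14}$$
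Thus $p_k\ge0$ and $\theta_k\ge\frac12$. Computing $\partial h_\delta$ away from the apex gives
$$\begin{aligned}\chi_k&=\frac{\mu_k\eta_k}{\theta_k}+\kappa_k,&\nu_k&=\frac{\mu_k|\eta_k|^2}{2\theta_k^2}+\delta|\kappa_k|&&\text{in case (1)},\\\chi_k&=\mu_k\Big(\mathrm i+\frac\varepsilon{\theta_k}\Big)\eta_k+\kappa_k,\quad&\nu_k&=\frac{\varepsilon\mu_k|\eta_k|^2}{2\theta_k^2}+\delta|\kappa_k|&&\text{in case (2)}.\end{aligned}\tag{15}$$
Here $\kappa_k$ is a nonnegative multiple of $\eta_k$, and vanishes unless $|\eta_k|=\delta\theta_k$. In particular,
$$\eta_k=0\ \Rightarrow\ d^k=0,\qquad\eta_k\ne0\ \Rightarrow\ \nu_k>0\text{ and }\langle d^k,y^k\rangle>0.\tag{16}$$
Since $0\in\mathcal A(0)$, we have $\|y^k\|\le\|x^k+e^k\|$. Hence, as long as $|\xi_k|\le\frac12$,
$$\theta_k\le2+p_k,\qquad|\eta_k|\le\delta(2+p_k).\tag{17}$$

*Step 3: one stage.* Put $c=\beta_*/(2\cdot10^6)$. Let $P>0$ and $T=2+P$ satisfy
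$$3PT^2<\beta_*c\,c_0.\tag{18}$$
Suppose that the iterates have been constructed up to $x^N$, with $|\xi_N|\le\frac12$, and let $r_0\in(0,\frac12]$. We claim that one model operator can continue them to an index $N'>N$ such that
$$p_{N'}\ge P,\qquad|\eta_k|\le r_0\quad(N\le k<N').\tag{19}$$

Choose $\delta\le r_0/(2+\max(P,p_N))$ so small that
$$r=\delta T\quad\text{and}\quad R=700r/\beta_*\quad\text{satisfy}\quad R^2\le c_0/4.$$
The numbers $\varepsilon$ and $\mu_k$ are chosen below. Stop at the first $N'>N$ with $p_{N'}\ge P$. Until then, (14) and (17) give $|\eta_k|\le r_0$ and $|\xi_{k+1}|\le\frac12$. It remains to make the stage stop.

If it never stops, then $|\eta_k|\le r$ and $\theta_k\le T$ for $k>N$. By (14), $|\xi_k|\le2r$ for all $k\ge n_*$, where $n_*>N$ depends only on $N,r,\beta_*$. Summing the first equation of (14) also gives
$$\beta_*\sum_{k\in W_n}\nu_k\le3P\qquad(n\ge n_*).$$
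By (18), it suffices to choose $n\ge n_*$, $\varepsilon$ and $\mu_k$ so that these bounds force
$$\sum_{k\in W_n}\nu_k\ge c\,c_0/T^2.\tag{20}$$

*Case (1).* By (13), choose a large $n$ and $k_0<\dots<k_m$ in $W_n$ such that the increments $\Delta_i=\tilde\sigma^{k_{i+1}}-\tilde\sigma^{k_i}$ satisfy
$$|\Delta_i|\le r,\qquad Q^2:=\sum_i\Delta_i^2>c_0.$$
Take $\varepsilon=1/(k_m-k_0)$. Put $\mu_k=1$ at the indices $k_i$ and $\mu_k=\varepsilon$ elsewhere.

Since $\xi_k+\zeta_k=\eta_k+\chi_k$, equation (14) gives
$$\Delta_i=(\eta+\chi)_{k_{i+1}}-(\eta+\chi)_{k_i}+\sum_{k=k_i}^{k_{i+1}-1}(\alpha_k\xi_k+\beta_k\chi_k).$$
By (15), $|\chi_k|\le2\mu_k|\eta_k|+|\kappa_k|$. Put $Y^2=\sum_i\eta_{k_i}^2$ and $Z=\sum_{k=k_0}^{k_m}|\kappa_k|$. Multiplying by $\Delta_i$ and summing, we get
$$Q^2\le8QY+4r^2+3rZ.$$
Using $8QY\le\frac12Q^2+32Y^2$ and then (15), we obtain
$$c_0<Q^2\le64Y^2+6rZ+8r^2\le128T^2\sum_{k\in W_n}\nu_k+\tfrac12c_0.$$
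This proves (20).

*Case (2).* By (C), (13) and Lemma 2.1(2), choose a large $n$ and a finite interval $I\subset W_n$ with
$$K_R(\sigma;I)>c_0,\qquad\operatorname{osc}(I)\le R,\qquad\sum_{k,k+1\in I}|\zeta_k|^2\le r^2.$$
From left to right, cut $I$ into disjoint shortest blocks on which $K_R(\sigma;\cdot)\ge R^2$, possibly leaving a remainder on which it is less than $R^2$. By Lemma 2.1(1), each block has $K_R\le2R^2$, and the number $F$ of blocks satisfies $c_0<3FR^2+R^2$. Hence $FR^2\ge c_0/4$.

On a block $[m,m']$, divide the maximizer in Lemma 2.1(3) by $R$. This gives weights with
$$|w_k|\le\tfrac12,\qquad\sum(w_k-w_{k-1})^2\le2,\qquad\operatorname{Re}\sum_{k=m}^{m'-1}\beta_k\zeta_kw_k\ge R/2.$$
Apply Lemma 2.2 on $[m,m'-1]$, put $\varphi_{m-1}=\varphi_m$, and write $\Delta_k=\varphi_k-\varphi_{k-1}$. Then
$$0\le\Delta_k\le6,\qquad\sum\Delta_k^2\le72,\qquad\Big|\sum_{k=m}^{m'-1}\beta_k\zeta_k\mathrm e^{\mathrm i\varphi_k}\Big|\ge R/4.$$
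Take $\mu_k=\Delta_k/\beta_k+\varepsilon$ for $m\le k<m'$ in each block, and $\mu_k=\varepsilon$ elsewhere.

On a block, (15) gives $\chi_k=\mathrm i\Delta_k\eta_k/\beta_k+\kappa_k+O(\varepsilon r)$, with a constant depending only on $\beta_*$. By (14) and $\xi_k-\eta_k=\chi_k-\zeta_k$,
$$\mathrm e^{\mathrm i\varphi_k}\xi_{k+1}-\mathrm e^{\mathrm i\varphi_{k-1}}\xi_k=\mathrm e^{\mathrm i\varphi_k}(\beta_k\zeta_k+E_k),\tag{21}$$
where
$$E_k=-\alpha_k\xi_k+(1-\mathrm e^{-\mathrm i\Delta_k}-\mathrm i\Delta_k)\xi_k+\mathrm i\Delta_k(\chi_k-\zeta_k)-\beta_k\kappa_k+O(\varepsilon r).$$
Therefore
$$|E_k|\le2r\alpha_k+r(1+\beta_*^{-1})\Delta_k^2+\Delta_k|\zeta_k|+7|\kappa_k|+O(\varepsilon r).$$
Choose $\varepsilon$ so small that the last terms sum to at most $r$ on $I$. Over a block, the left side of (21) sums to a number of modulus at most $4r$. Thus
$$\frac{175r}{\beta_*}=\frac R4\le\frac{160r}{\beta_*}+7\sum_{k=m}^{m'-1}|\kappa_k|.$$
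Each block consequently has $\sum|\kappa_k|\ge r/\beta_*$. By (15),
$$\sum_{k\in W_n}\nu_k\ge\frac{Fr^2}{\beta_*T}\ge\frac{\beta_*c_0}{4\cdot700^2\,T}.$$
This proves (20), and establishes (19) in both cases.

*Step 4: joining the stages.* We perform stages $j=1,2,\dots$ in turn. Under (A1), use one fixed $P>0$ satisfying (18). Under (A0), use $P=j$ in stage $j$, with $c_0$ large enough for (18). After stage $j$, we shall choose $\omega_j>0$ and put
$$v^k=\omega_jd^k/\mu_k,\qquad\lambda_k=\mu_k/\omega_j$$
for its indices $k$.

By (16), each of the finitely many vectors $v^i$ from earlier stages is zero or has a negative last component. Since $\theta_k\ge\frac12$, we can choose $r_0$ in (19) so small that
$$\langle v^i,y^k\rangle\le0\le\langle v^k,y^k\rangle\tag{22}$$
for all earlier $i$ and all $k$ in stage $j$. Then choose $\omega_j$ so small that $\lambda_k\ge j$, $\|v^k\|\le1$, and
$$\langle v^k,y^i\rangle\le\langle v^i,y^i\rangle\tag{23}$$
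for the same $i$ and $k$. This is possible by (16). If $\eta_i\ne0$, the right side is positive. If $\eta_i=0$, it is zero and the left side is nonpositive.

Within stage $j$, the pairs $(y^k,v^k)$ lie in the graph of $\omega_j\mathcal A$. Across stages, (22) and (23) give $\langle v^k-v^i,y^k-y^i\rangle\ge0$. Also $\langle v^k,y^k-u\rangle\ge0$. Hence these pairs and $(u,0)$ form a monotone set. In case (2), let $M$ be a maximal monotone extension.

In case (1), positive homogeneity of $h_\delta$ shows that (23) also holds within each stage. With (22), it therefore holds for all $i$ and $k$. The function
$$f(x)=\max\Big\{0,\ \sup_k\langle v^k,x\rangle\Big\}$$
is convex and 1-Lipschitz, has $u$ as a minimizer, and satisfies $v^k\in\partial f(y^k)$. Take $M=\partial f$.

In both cases, $u\in S$ and $y^k+\lambda_kv^k=x^k+e^k$. The constructed sequence is thus a run of Algorithm 3.1 for $M$, with $\lambda_k\to\infty$. Under (A0), $\{p_k\}$ is unbounded, and so is $\{x^k\}$. Under (A1), $p_k\ge P$ infinitely often while $\bar x^k\to u$, so $\{x^k\}$ does not converge to $P_S(u)=u$. ◇

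**Theorem 3.3 (characterization).** Assume (A0) or (A1).

(1) Let $\dim\mathcal H\ge3$, and suppose that the errors span a finite-dimensional subspace. They are admissible for maximal monotone operators if and only if (M) holds.

(2) Let $2\le\dim\mathcal H<\infty$. The errors are admissible for subdifferentials if and only if (C) holds.

Both equivalences remain true if admissibility is required only for $\rho=1$. For Rockafellar's iteration, (M) is condition (4) and (C) is condition (5).

*Proof.* Combine Theorems 3.1 and 3.2. If $\alpha_k=0$ and $\beta_k=1$, Remark 3.1(2) identifies (C) with (5), and (M) with $K_1(W_0)<\infty$. The latter is (4), with $r^k=s^k-B^k$ and $b^k=B^{k+1}-B^k$. ◇

## 4. Examples

Let $3\le\dim\mathcal H<\infty$ and fix a unit vector $v$. The symbol $\asymp$ denotes equality up to positive constant factors.

**Example 4.1.** Let $a>0$, $0\le b<1$ and $e^0=e^1=0$. For $n=2^j$ with $j\ge1$, and $n\le k<2n$, put $e^k=\pm n^{-a}v$. The sign starts positive and changes after every $m=2^{\lfloor bj\rfloor}$ steps. We consider Rockafellar's iteration, and Algorithm 3.1 with $\alpha_k=1/(k+2)$ and $\beta_k=\frac12$.

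On $I_n=[n,2n]$, the path $s$ is a triangular wave of height $h\asymp n^{b-a}$. It has $n/m$ monotone runs and vanishes at both endpoints. We have
$$V(I_n)^2\asymp n^{1-2a+b},\qquad K_R(I_n)\asymp\min\{Rn^{1-a},\,n^{1-2a+2b}\}.$$
Indeed, the turning points give the lower bound for $V^2$, and oscillation times total variation gives the upper bound. The choices $B=s$ and $B=0$ give the upper bound for $K_R$. For the lower bound, on each run either $B$ varies by at least $h/2$, or $\|s^k-B^k\|\ge h/8$ at no fewer than $m/8$ indices.

Since $s$ vanishes at the points $2^j$, each of $V(W_0)^2$ and $K_1(W_0)$ is finite under (A0) exactly when the corresponding series over $j$ converges. In the Halpern case, $[n,2n]\subset W_n\subset[n,3n]$ for large $n$. Theorem 3.3 gives Table 1.

**Table 1.** Exact ranges of admissibility in Example 4.1.

| Algorithm | Maximal monotone operators | Subdifferentials |
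|---|---|---|
| Rockafellar | $a>1$ or $a>\frac12+b$ | $a>\frac{1+b}2$ |
| Hybrid Halpern | $a\ge1$ or $a>\frac12+b$ | $a>\frac{1+b}2$ |

The classical conditions $\sum\|e^k\|<\infty$ and $\|e^k\|=o(\alpha_k)$ both require $a>1$.

**Example 4.2.** In Rockafellar's iteration, let $e^0=0$ and $e^k=\pm k^{-a}v$, with independent fair signs. Almost surely, this sequence is admissible for subdifferentials exactly when $a>\frac12$, and for maximal monotone operators exactly when $a>\frac34$. Here the operator and the step sizes may depend on the entire sequence of signs.

If $a\le\frac12$, then $V(W_0)^2\ge\sum\|e^k\|^2=\infty$. Let $a>\frac12$. Splitting increments into dyadic intervals, at most two of each length, gives
$$\mathbb E\,V([2^j,2^{j+1}])=O\big((j+1)2^{j(1/2-a)}\big).$$
These bounds are summable, so (5) holds almost surely.

For the monotone case, put $I_i=[i^2,(i+1)^2-1]$ and $B^k=s^{i^2}$ on $I_i$. The $i$th jump of $B$ has expected norm $O(i^{1/2-2a})$, and $\mathbb E\sum_{k\in I_i}\|s^k-B^k\|^2=O(i^{2-4a})$. Thus (4) holds almost surely if $a>\frac34$.

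Let $a\le\frac34$. Take a tent-shaped weight $w$ on $I_i$, of height one and slope $O(1/i)$, with the boundary values of Lemma 2.1(3). The variance of $\sum_{k\in I_i}w_k\langle e^k,v\rangle$ is at least a constant times $i^{-2}$. By the Paley–Zygmund inequality, this sum has modulus at least $c/i$ with probability at least $c$, for some $c>0$. On that event, Lemma 2.1(3), applied to a small fixed multiple of $\pm w$, gives $K_1(I_i)\ge c'/i$ with $c'>0$. The events are independent, so $K_1(W_0)\ge\sum_iK_1(I_i)=\infty$ almost surely.

## 5. Conclusions

Under the dimension assumptions of Theorem 3.3, the summability hypothesis of Rockafellar [1], and that of Liu and Zhang [9] for constant $\rho$, can be replaced by conditions that are both necessary and sufficient. For monotone inclusions, the condition measures how well the accumulated error can be approximated in $\ell^2$ by a path of bounded variation. For convex minimization, it measures the 2-variation of the accumulated error. Rotation accounts for the difference: a general monotone operator can follow an oscillating error and draw energy from it, while the nested level sets of a convex function limit this effect.

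Our results do not determine the exact condition for errors with infinite-dimensional span, for convex minimization in infinite dimensions, or for a prescribed step sequence or a single prescribed $\rho<1$. The sufficient condition of Theorem 3.1(1) applies in all these settings.
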